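# Learning Kernel-Based MDPs from Ordinal Feedback: Optimal Rates without a Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning from preferences usually recover reward magnitudes by inverting a known noise model. They degrade exponentially with the horizon and become vacuous for an annotator who never errs. We show that in Matérn kernel MDPs with three consecutive full-support transitions, the order of trajectory returns already determines the reward. Let $\psi(\epsilon)$ be the annotator's advantage over guessing at return gap $\epsilon$. With an unknown, drifting or adversarial link, a polynomial-time algorithm recovers the reward to uniform accuracy $\epsilon$, up to origin and unit, from $\widetilde O(\epsilon^{-d/\nu}\psi(\epsilon)^{-2})$ labels and $\widetilde O(\epsilon^{-1-d/\nu}\psi(\epsilon)^{-2})$ episodes. Both bounds are polynomial in the horizon, and both are optimal in $\epsilon$ up to logarithms. Under bounded label noise and initial states of bounded density, the resulting regret matches the minimax rate known for numerical per-step rewards.

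## 1 Introduction

A comparison says which of two trajectories is better. An agent facing random transitions must also know by how much, because it weighs outcomes against their probabilities. The standard theory extracts this information from the annotator's mistakes: under the Bradley–Terry–Luce (BTL) model, the error rate is a known function of the return gap.

Pavlovic, Vakili and Zhao (2026) use this approach to obtain the first sublinear regret for kernel MDPs with one preference bit per episode. For smoothness $\nu$ and dimension $d$, their bound over $K$ episodes is
$$\kappa\cdot \mathrm{poly}(H,\log K)\cdot K^{1-\nu^2/((2\nu+d)(\nu+d))}.$$
Here $\kappa=e^{\Theta(H)}$ is the largest inverse slope of the link. The bound requires the exact link, and it diverges as the annotator becomes more reliable.

In finite MDPs some such dependence is unavoidable. Suppose three states have rewards $0,\lambda,1$. Error-free comparisons of length-$H$ trajectories locate $\lambda$ only between neighboring fractions of denominator at most $H$. We show that this obstruction disappears for smooth rewards on a continuous state space.

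### 1.1 Main Results

We assume that labels tend to agree with the order of returns, with a reliability described up to a constant factor by an unknown profile $\psi$. We add two conditions to the kernel MDP model: the reward is not flat, and three consecutive transitions have densities bounded below. We also require $2\nu+d>3$, which excludes only $d=2$ with $\nu\le1/2$.

**Optimal reward recovery (Theorems 1 and 2).** We determine the minimax numbers of labels and episodes for every admissible $\psi$, up to logarithms and polynomial factors in $H$. Two cases are shown below.

| Class of annotators | Labels | Episodes |
|---|---|---|
| $\psi\equiv1$: error-free, or bounded adversarial flip rate | $\epsilon^{-d/\nu}$ | $\epsilon^{-1-d/\nu}$ |
| $\psi(x)\asymp x$ near $0$: includes BTL, probit and drifting temperature | $\epsilon^{-2-d/\nu}$ | $\epsilon^{-3-d/\nu}$ |

The label rate in the second row cannot be improved even when the link is known to be exactly BTL.

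**Regret (Theorem 3).** Regret is sublinear in $K$ and polynomial in $H$ for every annotator in the model. Under bounded noise it is $\widetilde O(K^{(\nu+d)/(2\nu+d)})$ against adaptive initial states, using only $\widetilde O(K^{d/(2\nu+d)})$ labels. For initial states of bounded density it improves to the numerical-reward rate of Hu and Simchi-Levi (2026).

**Limits (Proposition 4).** Learning is impossible when $H=2$. Without the density condition it is impossible for every $H\ge2$, and even a known BTL link then requires $e^{\Omega(H)}$ episodes.

### 1.2 Technical Challenges and Contributions

**(i) Passing from order to magnitude.** We prove that if the near-ties of a candidate reward are on average near-ties of the true reward, then the two are close to affine images of each other. The error bound is linear, which the optimal rates require.

**(ii) Finding informative comparisons.** The learner cannot choose states, and the law of the return may have atoms. We show that the values of a Matérn function leave no gaps, and we flatten the atoms by random thinning.

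**(iii) Localizing trajectory feedback.** One label involves up to $2H$ cells of a partition. We first learn a global *ruler*, accurate only on average, and then measure each cell against it. Each alternation of these steps halves the error.

### 1.3 Related Work

Wu and Sun (2024), Chen et al. (2025) and Pavlovic et al. (2026) analyze preference-based RL with a known link. Zhang and Ying (2025) allow an unknown smooth link. They reach a stationary policy up to an error that is controlled by comparing larger batches of trajectories. Skalse et al. (2023) and Knox et al. (2024) study the ambiguity left by comparisons in finite MDPs. For numerical rewards, Maran et al. (2024) use local polynomials in smooth MDPs, and Hu and Simchi-Levi (2026) determine the minimax regret of Matérn kernel MDPs.

The qualitative principle behind our work is the uniqueness of continuous additive utilities (Debreu, 1960). Wakker and Deneffe (1996) elicit utility through indifferences between freely designed alternatives. Horowitz and Mammen (2007) estimate additive models with a fixed smooth unknown link from independent samples. Our sign condition is closer to that of Manski (1985), and the exponent $3$ in the table parallels cube-root asymptotics (Kim and Pollard, 1990).

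Querying near the current decision boundary comes from active learning of halfspaces (Dasgupta et al., 2005). We take from Zhang, Shen and Awasthi (2020) the idea of turning an online regret bound into a bound on the true margin within the queried band. Their distributional assumptions need not hold for trajectory features. Lemma A.3 replaces them by an argument in the spirit of linearity testing (Blum et al., 1993).

## 2 Problem Formulation

Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, with $d_S,d_A\ge1$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. Integrals and norms $\|\cdot\|_p$ refer to Lebesgue measure $\mu$. A trajectory is $\tau=(z_1,\dots,z_H)\in\mathcal Z^H$. We write $V_1^\pi$ for the expected return of a policy and $V_1^\star$ for its supremum.

**Reproducing kernel Hilbert space.** Let $k$ be a Matérn kernel of smoothness $\nu$ with $k(z,z)=1$. Its RKHS $\mathcal H$ has norm $\|\cdot\|\ge\|\cdot\|_\infty$. Up to equivalent norms, $\mathcal H$ is the restriction to $\mathcal Z$ of the Sobolev space $\mathbb H^\varsigma(\mathbb R^d)$, where $\varsigma=\nu+d/2$ (Kanagawa et al., 2018). We assume $\varsigma>3/2$. The constants $B\ge1$ and $\gamma\in(0,1)$ below are known.

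**Assumption 1 (kernel MDP).** The reward $r:\mathcal Z\to[0,1]$ is shared by all steps, and $\|r\|\le B$. The transition densities satisfy $\|p_h(s'\mid\cdot)\|\le B$ for all $h$ and $s'$.

**Assumption 2 (spread).** We have $H\ge3$ and $\|r-\int r\|_2\ge\gamma$. For a known $h_0\in\{2,\dots,H-1\}$, we have $p_h\ge\gamma$ for each $h\in\{h_0-1,h_0,h_0+1\}$ with $h<H$.

**Interaction protocol.** In each episode an adaptive adversary picks an initial state. The learner generates two independent trajectories $\tau,\tau'$ from it, and may then request a label $y\in\{-1,1\}$. For any function $f$, write
$$\Delta_f=\sum_{h=1}^H\big(f(z_h)-f(z_h')\big).$$

**Assumption 3 (ordinal annotator).** There is a nondecreasing $\psi:[0,\infty)\to[0,1]$, with $\psi(x)/x$ nonincreasing and $\psi(1)\ge\gamma$, such that the following holds. The mean $m$ of the label, conditional on everything preceding it, satisfies
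$$m\Delta_r\ge\gamma\,\psi(|\Delta_r|)\,|\Delta_r|,\qquad |m|\le\psi(|\Delta_r|).\tag{1}$$

Within these limits, $m$ may depend arbitrarily on the trajectories and the history. BTL corresponds to $\psi(x)=\tanh(x/2)$. The choice $\psi\equiv1$ allows any flip probability up to $(1-\gamma)/2$.

**Objective and regret.** Comparisons reveal neither origin nor unit. We therefore estimate the standardized reward $r_\circ$, where $f_\circ=(f-\int f)/\|f-\int f\|_2$. It has the same optimal policies as $r$. We use two error norms, each with an associated exponent:
$$(\|\cdot\|_*,D)=\Big(\|\cdot\|_\infty,\ \frac d\nu\Big)\quad\text{or}\quad\Big(\|\cdot\|_{1,\infty},\ \frac d{\nu+d_S/2}\Big),\tag{2}$$
where $\|e\|_{1,\infty}=\int_{\mathcal S}\sup_a|e(s,a)|\,ds$. The regret of the policy pairs $(\pi_i,\pi_i')$ is
$$\mathfrak R(K)=\sum_{i=1}^K\Big[V_1^\star(s_1^i)-\tfrac12\big(V_1^{\pi_i}(s_1^i)+V_1^{\pi_i'}(s_1^i)\big)\Big].$$

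Positive constants $c,C$ depend only on $k,d_S,d_A,B,\gamma$. We write $x\lesssim y$ for $x\le H^Cy$. The notation $\widetilde O$ hides factors $H^C$ and logarithms.

## 3 Algorithm Description

We call the algorithm RULER (**R**eward recovery under an **U**nknown **L**ink from **E**venly matched **R**ollouts). Its inputs are $\epsilon,\delta\in(0,1)$ and a positive number $\psi_0\le\psi(\epsilon)$. The choice $\psi_0=\gamma\epsilon$ is always valid.

**Parameters.** Let $\theta=H^{-C_\star}$ for a large constant $C_\star$. Let $b$ and $w$ be the largest reciprocals of integers satisfying
$$b\le\theta\epsilon,\qquad w^\nu\le\theta^2,\qquad w^{d/D}\le\theta^2\epsilon.$$
In particular, $w^\varsigma\le\theta^2\epsilon$. Set
$$R=\frac{2B}\gamma,\qquad c_1=\frac{\gamma^9}{27R^2},\qquad L=C\log\frac2{w\epsilon\delta},\qquad T=\Big\lceil\frac{Lw^{-d}}{b\,\theta^4\psi_0^2}\Big\rceil.$$
The constants $C_1$ and $\eta_0$ below are fixed in Lemma A.8.

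**Cells.** Partition $\mathcal Z$ into cubes $Q$ of side $w$. Place in each a scaled copy of a fixed interior tensor grid with $\lceil\varsigma\rceil+1$ nodes per axis. Let $If$ be the piecewise tensor-polynomial interpolant of $f$. Let $\|f\|_\Gamma^2$ be the average of $f^2$ over the set $\Gamma$ of all nodes.

**Rollouts.** Both rollouts take the same fixed action at step 1 and uniformly random actions afterwards. Let $U_1,U_2$ be the points of $\tau$ at steps $h_0,h_0+1$, and let $U_3,U_4$ be those of $\tau'$.

**Near-ties.** The *levels* of $f$ are the sets $\{jb\le f<(j+1)b\}$. To *thin* a point by $f$, draw $1/b-1$ uniform points of $\mathcal Z$. If $N$ of them share its level, keep the point with probability $1/(1+N)$. This step needs no interaction with the environment.

An episode is a *near-tie* if its predicted margin is at most $5b$ in absolute value and both $U_3$ and $U_4$ survive independent thinning.

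**Two perceptrons.** Each subroutine below runs for $T$ episodes and requests labels only on near-ties. It makes projected updates $x_{i+1}=\Pi(x_i+\lambda g_i)$ with the step size of Lemma A.5, and returns the average iterate. In unlabeled episodes $g_i=0$.

- **Calibrate$(\mathcal D)$** works on a convex set $\mathcal D\subset\mathcal H$ with a specified Hilbert norm. At the iterate $f_i$, it thins by $f_i$ and predicts the margin $\Delta_{f_i}$. The vector $g_i$ represents the functional $f\mapsto y_i\Delta_f$.
- **Measure$(f,\hat r,\eta)$** keeps one polynomial per cell, identified with its Euclidean vector of nodal values. These values must stay within $C_1\eta$ of $\hat r$. Only the cell containing $U_1$ is updated. If its polynomial is $p_i$, the subroutine thins by $f$ and predicts the margin $\Delta_f-f(U_1)+p_i(U_1)$. The vector $g_i$ represents $p\mapsto y_ip(U_1)$.

> **Algorithm 1: RULER**
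>
> 1. Label $\lceil L/\theta\rceil$ episodes. Let $\hat\xi$ be the average of $y\sum_h\big(k(z_h,\cdot)-k(z'_h,\cdot)\big)$ over them.
> 2. Let $\mathcal D_0=\{f:\|f\|\le R,\ \langle\hat\xi,f\rangle\ge2c_1\}$. Set $f\leftarrow\text{Calibrate}(\mathcal D_0)$ in the norm $\|\cdot\|$, and $\hat r\leftarrow(If)_\circ$.
> 3. For $\eta=\eta_0,\eta_0/2,\dots$, while $\eta\ge\epsilon$:
>    - Let $\mathcal D_\eta=\{f:\eta^{-2}\|f-\hat r\|_\Gamma^2+\|f\|^2\le4+R^2\}$.
>    - Set $f\leftarrow\text{Calibrate}(\mathcal D_\eta)$ in the norm $\|f\|_{(\eta)}^2=\eta^{-2}\|f\|_\Gamma^2+\|f\|^2$.
>    - Set $\hat r\leftarrow(\text{Measure}(f,\hat r,\eta))_\circ$.
> 4. Return $\hat r$. If any step is undefined, return $0$.

## 4 Performance Guarantees and Technical Challenges

**Theorem 1.** Let Assumptions 1–3 hold, and choose either pair in (2). With probability at least $1-\delta$, RULER returns $\hat r$ with $\|\hat r-r_\circ\|_*\le2\epsilon$, using
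$$\widetilde O\big(\epsilon^{-D}\psi_0^{-2}\big)\ \text{labels}\qquad\text{and}\qquad\widetilde O\big(\epsilon^{-1-D}\psi_0^{-2}\big)\ \text{episodes}.$$
Its running time is polynomial in $H$ and the number of episodes.

When the transitions are known, a uniform estimate of $r_\circ$ to accuracy $\epsilon/H$ yields a policy that is $\epsilon$-optimal from every initial state. The next theorem shows that even this weaker goal has the same cost. All our lower bounds assume $\gamma\le1/4$ and $B\ge B_0$, where $B_0$ depends only on the kernel and the dimensions.

**Theorem 2.** Fix $\psi$ as in Assumption 3, and let $\epsilon\le c$. Suppose a learner knows $\psi$ and the transitions, and uses at most $N$ labels and $K$ episodes. Suppose that on every instance satisfying Assumptions 1–3, with probability at least $3/4$, it returns a policy that is $\epsilon$-optimal from every initial state. Then
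$$N\ge cH^{-3}\epsilon^{-d/\nu}\psi(\epsilon)^{-2},\qquad K\ge cH^{-4}\epsilon^{-1-d/\nu}\psi(\epsilon)^{-2}.$$
If the annotator is known to be exactly BTL, then $N\ge cH^{-3}\epsilon^{-2-d/\nu}$.

For regret we use the following result of Hu and Simchi-Levi (2026). Under Assumption 1, with observed per-step rewards and adaptive initial states, their algorithm SOVI has expected regret $\widetilde O(K^{e_\star})$, where
$$e_\star=\max(e_A,e_B),\qquad e_A=\frac{\nu+d_A}{2\nu+d_A},\qquad e_B=\frac{\nu+d_A+3d_S/2}{2\nu+d_A+2d_S}.$$
This exponent is minimax for numerical rewards, and it is smaller than $(\nu+d)/(2\nu+d)$.

Call the initial states *smoothed* if each has density at most $B$ given the past.

**Theorem 3.** Let Assumptions 1–3 hold, with $\psi(x)\ge\gamma x^q$ on $(0,1]$ for a known $q\in[0,1]$. The value $q=1$ is always valid. Take $D=d/\nu$ for arbitrary initial states and $D=d/(\nu+d_S/2)$ for smoothed ones.

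(a) RULER followed by SOVI uses $\widetilde O(K^{(2q+D)/(2+2q+D)})$ labels in expectation, and
$$\mathbb E\,\mathfrak R(K)=\widetilde O\big(K^{1-1/(2+2q+D)}+K^{e_\star}\big).$$
For $q=0$ this is $\widetilde O(K^{(\nu+d)/(2\nu+d)})$ with arbitrary initial states, and $\widetilde O(K^{e_\star})$ with smoothed ones.

(b) Every learner has worst-case expected regret at least $cK^{e_B}$, even with uniform initial states and error-free labels. The smoothed bound for $q=0$ is therefore minimax whenever $d_A\le2\nu$, since then $e_\star=e_B$.

**Proposition 4.** Each bound below holds for every learner, on some instance satisfying Assumption 1 and $\|r-\int r\|_2\ge\gamma$.

(a) For $H=2$, $p_1\ge1/2$ and error-free labels, $\mathbb E\,\mathfrak R(K)\ge K/60$.

(b) For any $H\ge2$, with no density lower bound and error-free labels, $\mathbb E\,\mathfrak R(K)\ge(H-1)K/24$. The same holds with a known BTL link for all $K\le\frac12e^{(H-1)/3}$.

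Appendix A proves the upper bounds, Appendix B proves the lower bounds, and Appendix C treats computation.

**Why two random steps suffice.** With one random step, every increasing transformation of $r$ produces the same error-free labels. With two, a transformation $g$ that preserves ties must satisfy
$$g(x_1)+g(x_2)=g(x_3)+g(x_4)\quad\text{whenever}\quad x_1+x_2=x_3+x_4.$$
On an interval this forces $g$ to be affine. Continuity supplies the interval. The other steps contribute the difference of two independent, identically distributed sums. That difference is small with probability at least of order $1/H$, so no exponential factor appears.

**Why the subroutines alternate.** Calibration converts an $L^2$ error bound into a smaller $L^1$ bound, so it cannot simply be iterated. Measurement converts the $L^1$ bound into cellwise uniform bounds. It can do so because the ruler is evaluated only at random points of bounded density.

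## 5 Conclusion

Under Assumption 2, ordinal comparisons determine the reward of a Matérn kernel MDP, and RULER recovers it with optimal numbers of labels and episodes. Knowing the BTL link does not improve the label rate.

We have not optimized the polynomial in $H$. We prove the regret exponent optimal only for bounded noise, smoothed initial states and $d_A\le2\nu$. The exact exponent in the other regimes remains open.

## Appendix A

In this appendix $r$ denotes the standardized reward, so $\int r=0$ and $\int r^2=1$. The constant function $1=\int p_1(s'\mid\cdot)\,ds'$ has norm at most $B$, so $\|r\|\le R$.

The shape conditions on $\psi$ give
$$\psi(\eta)\min(1,x/\eta)\le\psi(x)\le\psi(\eta)\max(1,x/\eta).\tag{3}$$
Hence (1) holds for the standardized reward with $\gamma^2$ in place of $\gamma$.

Until the final count, constants do not depend on $C_\star$. Any positive power of $\theta$ therefore absorbs a factor $H^C$ once $C_\star$ is large. We write $\mathbb E_i$ for expectation given the past and the initial state of episode $i$. Define
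$$\operatorname{osc}f=\max f-\min f,\qquad\operatorname{dist}(f)=\min_{\alpha,\beta\in\mathbb R}\|f-\alpha r-\beta\|_1.$$
The function $\operatorname{dist}$ is a seminorm, and in particular it is convex.

### A.1 Auxiliary lemmas

**Lemma A.1 (local approximation).** For $f\in\mathcal H$, let $\varepsilon_Q(f)=\sup_Q|f-If|$.

(a) $\sum_Q\varepsilon_Q(f)^2\le Cw^{2\nu}\|f\|^2$.

(b) If $\eta\ge w^\varsigma$, then $\|f\|_2\le C\eta\|f\|_{(\eta)}$ and $\|f\|_\infty\le Cw^{-d/2}\eta\|f\|_{(\eta)}$.

(c) If $\|f\|\le C$, then $\|f\|_\infty\le C'\|f\|_1^{\nu/(\nu+d)}$.

*Proof.* The Bramble–Hilbert lemma, including fractional orders (Dupont and Scott, 1980), together with Sobolev embedding and scaling, gives $\varepsilon_Q(f)\le Cw^{\varsigma-d/2}|f|_{\mathbb H^\varsigma(Q)}$. The squared seminorms on disjoint cells sum to at most $C\|f\|^2$. This proves (a).

For the polynomials on one cell, the nodal, supremum, and normalized $L^1$ and $L^2$ norms are equivalent. Applying this to $If$ and using (a) gives (b).

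The same argument with cells of side $v$ gives $\|f\|_\infty\le C(v^{-d}\|f\|_1+v^\nu\|f\|)$. Optimizing over $v$ gives (c). ∎

**Lemma A.2 (no gaps).** Suppose $f$ has range $[-1,1]$ and $\|f\|\le M$. Then $\mu(f\in E)\ge cM^{-C}|E|$ for every interval $E\subset[-3/4,3/4]$.

*Proof.* Extend $f$ to $F\in\mathbb H^\varsigma(\mathbb R^d)$ with norm at most $CM$. By Hölder continuity, $\mathcal Z$ contains two balls of radius $\varrho=cM^{-C}$ on which $f\le-3/4$ and $f\ge3/4$, respectively. Let $e$ be the unit vector along the line through their centers. Plancherel's identity gives
$$\int_{e^\perp}\|F(x+\cdot\,e)\|^2_{\mathbb H^\varsigma(\mathbb R)}\,dx\le CM^2.$$

Since $\varsigma>3/2$, the norm of $\mathbb H^\varsigma(\mathbb R)$ controls the Lipschitz constant. The lines in direction $e$ that meet both balls have cross-sectional volume $c\varrho^{d-1}$. By Markov's inequality, on half of them $F$ has Lipschitz constant at most $\ell=CM\varrho^{-(d-1)/2}$.

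On each such line, the segment between the balls lies in $\mathcal Z$, and $f$ takes every value in $E$ on it. So $\{f\in E\}$ has length at least $|E|/\ell$ on that segment. Integrating over the lines finishes the proof. ∎

The next lemma is the central step.

**Lemma A.3 (near-ties determine magnitudes).** Let $f:\mathcal Z\to[-1,1]$ be measurable, and let $J=[-1/2,1/2]$. Partition $\mathbb R$ into bins of length $b\le1/40$. Let $W:\mathcal Z\to[0,1]$ depend only on the bin of $f(z)$. Suppose $\int_{f\in E}W\,d\mu\ge\rho b$ for every bin $E$ meeting $J$, where $\rho\in(0,1]$.

For independent $U_1,\dots,U_4\sim\mu$ and $|t|\le1/40$, set
$$A=W(U_3)W(U_4)\,\mathbf 1\{|f(U_1)+f(U_2)-f(U_3)-f(U_4)+t|\le5b\}.$$

(a) For every $z$, $\mathbb E[A\mid U_1=z]\ge\rho^3b/50$.

(b) For every $g\in L^1(\mu)$ and $n\in\mathbb R$,
$$\inf_{\alpha,\beta}\|g-\alpha f-\beta\|_1\le C\mathcal E,\qquad\mathcal E:=\frac{\mathbb E\big[A\,|g(U_1)+g(U_2)-g(U_3)-g(U_4)+n|\big]}{\rho^4b}.$$

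*Proof.* Draw $x$ uniformly from $J$, and then draw $U$ from $\mu$ conditioned on $f(U)$ lying in the bin of $x$. The law $\mu'$ of $U$ satisfies $\rho\mu'\le W\mu\le\mu$, and $|f(U)-x|\le b$. Put $\bar g(x)=\mathbb E[g(U)\mid x]$ on $J$, and $\bar g=0$ elsewhere.

For $|x|\le1$, let
$$\Omega_x=\{(x_2,x_3):|x_2+x/3|\le\tfrac1{20},\ |x_3-x/3|\le\tfrac1{20}\}.$$
If $(x_2,x_3)\in\Omega_x$ and $|t'-t|\le b$, then $x_2$, $x_3$ and $x_4=x+x_2-x_3+t'$ all lie in $J$.

Take $x=f(U_1)$, and generate $U_2,U_3,U_4$ from such $x_2,x_3,x_4$ as above. The indicator in $A$ then equals one. These triples have volume $2b/100$, and the change of measure costs a factor $\rho^3$. This proves (a).

For (b), define
$$F(x,x_2,x_3)=\bar g(x_3)-\bar g(x_2)+\frac1{2b}\int_{t-b}^{t+b}\bar g(x+x_2-x_3+t')\,dt'-n.$$
The same change of measure and Jensen's inequality give
$$\int_{\mathcal Z}\iint_{\Omega_{f(z)}}|g(z)-F(f(z),x_2,x_3)|\,dx_2\,dx_3\,d\mu(z)\le\mathcal E.\tag{4}$$
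We may also generate $U_1$ from $x\in J$. This costs one more factor $\rho$ and keeps the margin within $5b$, so
$$\int_J\iint_{\Omega_x}|\bar g(x)-F(x,x_2,x_3)|\,dx_2\,dx_3\,dx\le\mathcal E.\tag{5}$$

Fix a smooth even probability density $\chi_0$ supported in $[-1/20,1/20]$. Put $\chi(x,x_2,x_3)=\chi_0(x_2+x/3)\,\chi_0(x_3-x/3)$.

**Step 1: $\bar g$ is nearly affine.** Let $\varphi$ be supported in $J$, with $|\varphi|\le1$ and $\int\varphi=\int x\varphi=0$. Then $\varphi=\Psi''$ for a function $\Psi$ supported in $J$ with $|\Psi|,|\Psi'|\le1$. The function
$$\Xi=(\partial_x-\partial_{x_2})(\partial_x+\partial_{x_3})\big(\Psi(x)\chi\big)$$
is bounded by $C$ and supported in the domain of integration of (5). It satisfies $\iint\Xi\,dx_2\,dx_3=\varphi(x)$.

It also integrates to zero along lines in either direction $(1,-1,0)$ or $(1,0,1)$. Each term of $F$ is constant along one of these directions, so $\iiint\Xi F=0$. By (5),
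$$\Big|\int\varphi\bar g\Big|=\Big|\iiint\Xi\,(\bar g(x)-F)\Big|\le C\mathcal E.$$
By $L^1$–$L^\infty$ duality, some affine function $\ell$ satisfies $\|\bar g-\ell\|_{L^1(J)}\le C\mathcal E$.

**Step 2: transfer to $g$.** Let $\Phi(x)=\iint\chi F\,dx_2\,dx_3$ for $|x|\le1$. By (4), $\|g-\Phi\circ f\|_1\le C\mathcal E$.

Apart from the constant $-n$, $\Phi(x)$ is a signed sum of three averages of $\bar g$. The averaging densities are bounded by $C$, are supported in $J$, and have means $x/3$, $-x/3$ and $x/3+t$. Replacing $\bar g$ by $\ell$ therefore changes $\Phi$ uniformly by at most $C\mathcal E$, and makes it affine. ∎

**Lemma A.4 (near-ties in the MDP).** Condition on the past and the initial state. Consider an episode of RULER that thins by $f$ and predicts the margin $\Delta_f+o(U_1)$, for a measurable offset $o$. For measurable $Q\subset\mathcal Z$, let $A_Q$ be the event that the episode is a near-tie and $U_1\in Q$. Let $e$ be any bounded measurable function.

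(a) $\mathbb P(A_Q)\le Cb\,\mu(Q)$.

(b) If $z$ is the point of either trajectory at a fixed step $h\ge2$, other than $U_1$, then $\mathbb E[\mathbf 1_{A_Q}|e(z)|]\le Cb\,\mu(Q)\|e\|_1$.

Suppose further that $\|f\|\le C$ and $\omega=\operatorname{osc}f\gtrsim1$.

(c) If $|o|\le\omega/160$ on $Q$, then $\mathbb E[\mathbf 1_{A_Q}e(U_1)^2]\gtrsim b\int_Qe^2$.

(d) If $o=0$, then $\mathbb E[\mathbf 1_{A_{\mathcal Z}}|\Delta_r|]\gtrsim b\operatorname{dist}(f)$.

*Proof.* Replace the transitions named in Assumption 2 by the uniform law. The likelihood ratio of the true pair of trajectories to the modified pair lies in $[\gamma^6,B^6]$. It therefore suffices to work under the modified law.

Under that law, $U_1,\dots,U_4$ are independent, uniform, and independent of all other points. Each other point at a step $h\ge2$ has density at most $B$.

Let $W$ be the probability of surviving thinning. A level of measure $x$ has surviving mass
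$$x\,\mathbb E\frac1{1+\mathrm{Bin}(1/b-1,x)}=b\big(1-(1-x)^{1/b}\big)\in\big[\tfrac12\min(x,b),\ b\big].\tag{6}$$
An interval of length $10b$ meets at most $11$ bins. Integrating out either $U_3$ or $U_4$, with all other points fixed, therefore bounds the near-tie probability by $11b$. This gives (a). For (b), integrate out one of these two points that is different from $z$.

For (c) and (d), rescale $f$ affinely to have range $[-1,1]$. Its norm becomes $\lesssim1$, and its bins have length $2b/\omega\le1/40$. By Lemma A.2 and (6), Lemma A.3 applies with $\rho\gtrsim1$. It allows shifts up to $\omega/80$ in the original units.

Let $X$ and $X'$ be the sums of $f$ over the remaining points of the two trajectories. They are independent and identically distributed in an interval of length $H\omega$. Splitting this interval into $160H$ equal parts and applying Cauchy–Schwarz gives
$$\mathbb P\big(|X-X'|\le\omega/160\big)\ge\frac1{160H}.$$

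Condition on remaining points for which this event holds. Lemma A.3(a), with shift $X-X'+o(U_1)$, gives (c). Lemma A.3(b) gives
$$\mathbb E[\mathbf 1_{A_{\mathcal Z}}|\Delta_r|]\gtrsim b\,e_0,\qquad e_0=\min_{\alpha,\beta}\|r-\alpha f-\beta\|_1.$$

It remains to exchange the roles of $r$ and $f$. At the minimizer, $1=\int r^2\le Re_0+C|\alpha|$. If $e_0\le1/(2R)$, then $|\alpha|\ge c$, and dividing by $\alpha$ gives $\operatorname{dist}(f)\le Ce_0$. Otherwise $\operatorname{dist}(f)\le\|f\|_1\le Ce_0$. This proves (d). ∎

**Lemma A.5 (perceptron).** Let $\mathcal D$ be a closed convex subset of a Hilbert space, of diameter at most $\Lambda$. Suppose $\|g_i\|\le G$, and $g_i=0$ outside an event $A_i$ of conditional probability at most $\mathsf p$. Suppose $n=\mathsf pT\ge L\ge1$, and use the step size $\lambda=\Lambda/(G\sqrt n)$.

With probability at least $1-e^{-L}$, at most $3n$ of the events $A_i$ occur. For each fixed $u\in\mathcal D$, with probability at least $1-2e^{-L}$,
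$$\frac1T\sum_{i=1}^T\mathbb E_i\langle g_i,u-x_i\rangle\le4\Lambda G\sqrt{\mathsf pL/T}.$$

*Proof.* The first claim is Chernoff's bound. On that event, telescoping
$$\|x_{i+1}-u\|^2\le\|x_i-u\|^2-2\lambda\langle g_i,u-x_i\rangle+\lambda^2\|g_i\|^2$$
gives $\sum_iY_i\le2\sqrt n$, where $Y_i=\langle g_i,u-x_i\rangle/(\Lambda G)$.

We have $|Y_i|\le1$ and $\mathbb E_iY_i^2\le\mathsf p$. Hence $\mathbb E_ie^{-tY_i}\le\exp(-t\,\mathbb E_iY_i+t^2\mathsf p)$ for $t\in[0,1]$. Taking $t=\sqrt{L/n}$ gives $\sum_i(\mathbb E_iY_i-Y_i)\le2\sqrt{nL}$ with probability at least $1-e^{-L}$. Adding the two bounds finishes the proof. ∎

By Lemma A.4(a), we may take $\mathsf p=Cb$ in Calibrate and $\mathsf p=Cbw^d$ for each cell in Measure.

### A.2 Main Proof

**Lemma A.6 (calibration).** Let $\eta\ge\epsilon$. Suppose that $r\in\mathcal D$, that every $f\in\mathcal D$ has $\|f\|\le C$ and $\operatorname{osc}f\gtrsim1$, and that $\Lambda G\lesssim w^{-d/2}\eta$. With probability at least $1-2e^{-L}$, Calibrate returns $f\in\mathcal D$ with $\operatorname{dist}(f)\lesssim\theta\eta$.

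*Proof.* On a near-tie $|\Delta_{f_i}|\le5b$, so
$$m(\Delta_r-\Delta_{f_i})\ge|m|\,(|\Delta_r|-5b)\ge\psi(5b)\,\big(\gamma^2|\Delta_r|-5b\big).$$
The second inequality uses $|m|\ge\gamma^2\psi(5b)$ when $|\Delta_r|\ge5b$, and $|m|\le\psi(5b)$ otherwise. By Lemma A.4(a) and (d),
$$\mathbb E_i\langle g_i,r-f_i\rangle\ge\psi(5b)\,b\,\big(H^{-C}\operatorname{dist}(f_i)-Cb\big).$$

By Lemma A.5 and the choice of $T$, the average of the left side is $\lesssim b\theta^2\psi_0\eta$. By (3), $\psi(5b)\ge\theta\psi_0$. The average of $\operatorname{dist}(f_i)$ is therefore $\lesssim b+\theta\eta\le2\theta\eta$. Convexity finishes the proof. ∎

**Lemma A.7 (initialization).** Fix any constant $\eta_0>0$. With probability at least $1-4e^{-L}$, line 2 of RULER gives $\|\hat r-r\|_\infty\le\eta_0$.

*Proof.* Let $\bar\xi$ be the average of the conditional expectations $\mathbb E_i$ of the terms defining $\hat\xi$.

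A Hilbert-space martingale with $n$ increments of norm at most $a$ has norm at least $x$ with probability at most $2e^{-x^2/(2na^2)}$ (Pinelis, 1994, Theorem 3.5). So with probability at least $1-2e^{-L}$,
$$\|\hat\xi-\bar\xi\|\le CH\sqrt\theta\le c_1/R.$$

For every real $x$, we have $\int\min\{(r+x)^2,1\}\,d\mu\ge1/(9R^2)$. To see this, note that $|r+x|\le3R$ if $|x|\le2R$, and $|r+x|\ge1$ otherwise. Apply this bound to $U_1$ under the modified law of Lemma A.4. Together with $m\Delta_r\ge\gamma^3\min(\Delta_r^2,1)$, it gives $\langle\bar\xi,r\rangle\ge3c_1$.

It follows that $r\in\mathcal D_0$, and that $\langle\bar\xi,f\rangle\ge c_1$ for every $f\in\mathcal D_0$. Since the step-1 terms cancel,
$$|\langle\bar\xi,f\rangle|\le\min\{H\operatorname{osc}f,\ 2HB\|f\|_1\}\qquad\text{for all }f\in\mathcal H.\tag{7}$$
Thus $\operatorname{osc}f\ge c_1/H$ on $\mathcal D_0$. Lemma A.6 applies with $\eta=1$, $\Lambda=2R$ and $G=2H$. It gives $\|f-\alpha r-\beta\|_1\lesssim\theta$ for some $\alpha,\beta$.

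Integrating against $1$ and $r$ gives $|\alpha|,|\beta|\le C$. By (7), $\alpha\langle\bar\xi,r\rangle\ge c_1/2$, so $\alpha$ is positive and $\alpha\gtrsim1$. Lemma A.1 gives $\|If-\alpha r-\beta\|_\infty\lesssim\theta^{\nu/(\nu+d)}$. The same bound, up to a factor $H^C$, holds for $\|(If)_\circ-r\|_\infty$. ∎

Write $\varepsilon_Q=\varepsilon_Q(r)$. Call a cell *active* at radius $\eta$ if $\varepsilon_Q\le\theta\eta$. We maintain the following invariant at the start of the stage with radius $\eta$:
$$\sup_Q|\hat r-r|\le\begin{cases}\eta&\text{if }Q\text{ is active},\\ C_2\,\varepsilon_Q/\theta&\text{otherwise.}\end{cases}\tag{8}$$

**Lemma A.8 (one stage).** Suppose (8) holds with $\epsilon\le\eta\le\eta_0$. With probability at least $1-Cw^{-d}e^{-L}$, the next estimate $\hat r^+$ satisfies
$$|\hat r^+-r|\le\eta/2\ \text{ on active cells},\qquad|\hat r^+-\hat r|\le C_3\eta\ \text{ everywhere}.$$
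The constant $C_3$ does not depend on $C_2$.

*Proof.* We choose the constants in the order $C_1,\eta_0,C_3,C_2,C_\star$.

**Step 1: the ruler.** By (8) and Lemma A.1(a),
$$\|\hat r-r\|_\Gamma\le\eta+CC_2w^\varsigma/\theta\le2\eta,$$
so $r\in\mathcal D_\eta$. This set has diameter at most $C$ in $\|\cdot\|_{(\eta)}$. By Lemma A.1(b), each $f\in\mathcal D_\eta$ has $\|f-r\|_2\le C\eta$. For small $\eta_0$, its standard deviation is at least $1/2$, so $\operatorname{osc}f\ge1$.

Lemma A.1(b) also allows $G=CHw^{-d/2}\eta$. Lemma A.6 therefore gives an output $f$ and a function $u=\alpha r+\beta$ with
$$\|f-u\|_1\lesssim\theta\eta.\tag{9}$$

In particular, $\|u-r\|_1\le C\eta$. Integrating against $1$ and $r$ gives $|\beta|+|\alpha-1|\le C\eta$. Choose $C_1$ so that $\|u-r\|_\infty+\eta\le C_1\eta$. Then $Iu$ is feasible for Measure on every active cell.

By Lemma A.1(c), every feasible polynomial $p$ on an active cell satisfies $|p-f|\le C\eta^{\nu/(\nu+d)}$ there. Choose $\eta_0$ so that this is at most $1/160$ and $\alpha\in[1/2,2]$.

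**Step 2: measuring an active cell $Q$.** In episode $i$, on the event $A_Q$, put
$$x=(Iu-p_i)(U_1),\qquad\zeta=\alpha\Delta_r-x.$$
Then $|x|\le C\eta$. Since $\alpha\Delta_r=\Delta_u$ and the predicted margin is at most $5b$ in absolute value,
$$|\zeta|\le5b+2\varepsilon_Q+\sum_z|u(z)-f(z)|.$$
The sum runs over the points at steps $h\ge2$ other than $U_1$. Lemma A.4(a), Lemma A.4(b) and (9) give
$$\mathbb E_i[\mathbf 1_{A_Q}|\zeta|]\lesssim bw^d\theta\eta.\tag{10}$$

We claim that
$$mx\ge\psi(\eta)\big(c\,x^2/\eta-C|\zeta|\big).\tag{11}$$
There are two cases.

- Suppose $|\zeta|<|x|/2$. Then $\Delta_r$ has the sign of $x$ and $|\Delta_r|\ge|x|/4$. By (1) and (3), $mx\ge c\,\psi(\eta)x^2/\eta$.
- Suppose $|\zeta|\ge|x|/2$. Then $|\Delta_r|\le6|\zeta|$, so $|mx|\le\psi(\eta)(1+6|\zeta|/\eta)|x|\le C\psi(\eta)|\zeta|$. Also $x^2/\eta\le C|\zeta|$.

This proves (11).

Let $|\cdot|_Q$ denote the nodal norm on $Q$. Combining (10), (11) and Lemma A.4(c) gives
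$$\mathbb E_i\langle g_i,Iu-p_i\rangle\ge\psi(\eta)\,bw^d\Big(H^{-C}\frac{|Iu-p_i|_Q^2}\eta-H^C\theta\eta\Big).$$
Here $\Lambda G\le C\eta$, so Lemma A.5 bounds the average of the left side by $Cbw^d\theta^2\psi_0\eta$. Since $\psi(\eta)\ge\psi_0$, the average of $|Iu-p_i|_Q^2$ is $\lesssim\theta\eta^2$.

By convexity and norm equivalence, the output $\bar p$ of Measure satisfies
$$\sup_Q|\bar p-u|\lesssim\sqrt\theta\,\eta.\tag{12}$$
Take a union bound over the active cells.

**Step 3: standardization.** Feasibility gives $|\bar p-\hat r|\le C\eta$ everywhere. On an inactive cell $\eta<\varepsilon_Q/\theta$, so $|\bar p-u|\le(C+C_2)\varepsilon_Q/\theta$ there. Hence
$$\|\bar p-u\|_2\lesssim\sqrt\theta\,\eta+w^\varsigma/\theta\lesssim\sqrt\theta\,\eta.$$

The mean and standard deviation of $\bar p$ are thus within $H^C\sqrt\theta\,\eta$ of $\beta$ and $\alpha$. With (12), this gives $|\hat r^+-r|\le H^C\sqrt\theta\,\eta\le\eta/2$ on active cells.

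Finally, (8) and $w^\nu\le\theta^2$ give $\|\hat r\|_\infty\le R+2$, so $\|\bar p\|_\infty\le C$. The mean and standard deviation of $\bar p$ are within $C\eta$ of $0$ and $1$, and the latter is at least $1/4$. Standardization therefore moves $\bar p$ by at most $C\eta$. For small $\theta$, none of these last constants depends on $C_2$. ∎

**Proof of Theorem 1.** Set $C_2=1+2C_3$. Lemma A.7 gives (8) at radius $\eta_0$. Lemma A.8 preserves the active case of (8).

For an inactive cell $Q$, let $\eta_Q$ be the first radius at which it is inactive. Its error at that time is at most $\eta_Q<\varepsilon_Q/\theta$. Its later movements total at most $2C_3\eta_Q$. This preserves the inactive case.

The choice of $L$ makes the total failure probability at most $\delta$, including the label-count events of Lemma A.5. On termination,
$$\sup_Q|\hat r-r|\le\epsilon+C_2\varepsilon_Q/\theta\qquad\text{for every }Q.$$

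By Lemma A.1(a), the piecewise constant function $\varepsilon_Q$ has supremum norm at most $Cw^\nu$. By Cauchy–Schwarz over the $w^{-d_S}$ state cells, its $\|\cdot\|_{1,\infty}$ norm is at most $Cw^{\nu+d_S/2}$. In either case,
$$\|\hat r-r\|_*\le\epsilon+Cw^{d/D}/\theta\le2\epsilon.$$

There are $O(\log(2/\epsilon))$ subroutine calls. Each uses $T$ episodes and at most $CbT$ labels, and line 1 costs no more than this. Since $w^{-d}=\widetilde O(\epsilon^{-D})$ and $1/b=\widetilde O(1/\epsilon)$, the stated counts follow. Appendix C bounds the running time. ∎

**Proof of Theorem 3(a).** Run RULER with $\psi_0=\gamma\epsilon^q$ and $\delta=1/K$. Then choose $\tilde r$ with $\|\tilde r\|\le R$ and $\|\tilde r-\hat r\|_*\le2\epsilon$. On the success event $r$ is such a function, and $e=\tilde r-r$ satisfies $\|e\|_*\le4\epsilon$. The failure event contributes at most $H$ to the expected regret.

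Request no more labels. Run one independent copy of SOVI on each rollout, supplying the reward $(\tilde r+R)/(2R)$, which satisfies Assumption 1. For each copy, the other copy can be regarded as part of the adversary.

For any policy, the values under $\tilde r$ and $r$ at an initial state $s$ differ by at most $\sup_a|e(s,a)|+HB\|e\|_{1,\infty}$. In both settings of the theorem, this has expectation $\lesssim\epsilon$. Therefore
$$\mathbb E\,\mathfrak R(K)=\widetilde O\big(\epsilon^{-1-2q-D}+K\epsilon+K^{e_\star}\big).$$
Take $\epsilon=K^{-1/(2+2q+D)}$. For $q=0$ and $D=d/(\nu+d_S/2)$, we have $1-1/(2+D)=e_B$. ∎

## Appendix B

In this appendix $r$ is again the reward with values in $[0,1]$. Let $x$ denote the first coordinate of the state, and $a^{(1)}$ that of the action.

We use bump functions as in Scarlett et al. (2017). Let $\varphi$ be smooth and compactly supported in $(0,1)^d$, and let $\varphi_Q$ be its rescaling to a cell $Q$ of side $v$. A sum of $n$ such bumps on distinct cells has RKHS norm at most $C\sqrt n\,v^{-\nu}$. This follows from disjointness of supports for integer Sobolev orders, and by interpolation for the others.

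**Proof of Theorem 2.** Let every transition be uniform. Choose $\varphi$ with $|\varphi|\le1$ that takes both values $\pm1$ at one state. Take $v\asymp\epsilon^{1/\nu}$. For each of the $M\ge c\epsilon^{-d/\nu}$ cells inside $\{1/4\le x\le3/4\}$, define
$$r_Q^\pm=x\pm2\epsilon\varphi_Q.$$
These instances satisfy Assumptions 1 and 2.

At the distinguished state of $Q$, the loss from the first action under $r_Q^\pm$ is $2\epsilon(1\mp\mathbb E_\pi\varphi_Q)$. The two losses sum to $4\epsilon$, so no policy is $\epsilon$-optimal for both signs.

Let $\Delta_0$ be the margin for the reward $x$. Let $\mathbb P^0$ be the law of the interaction when the label mean is $m_0=\frac12\operatorname{sgn}(\Delta_0)\psi(|\Delta_0|)$. The margin $\Delta$ for $r_Q^\pm$ satisfies $|\Delta-\Delta_0|\le4H\epsilon$.

Call an episode *$Q$-critical* if it visits $Q$ and $|\Delta_0|\le8H\epsilon$. Under $r_Q^\pm$, let the annotator use the mean $\frac12\operatorname{sgn}(\Delta)\psi(|\Delta|)$ in $Q$-critical episodes, and $m_0$ in all others. Denote the resulting law by $\mathbb P_Q^\pm$.

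This annotator satisfies (1). In a noncritical episode, either $\Delta=\Delta_0$ or $\Delta/\Delta_0\in[1/2,3/2]$. So for $\Delta\ne0$, the mean $m_0$ has the correct sign, and (3) gives $|m_0|/\psi(|\Delta|)\in[1/3,1]$.

Only labels of critical episodes contribute to $\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P^\pm_Q)$. Each contributes at most $C\psi(12H\epsilon)^2\le CH^2\psi(\epsilon)^2$. An episode visits at most $2H$ cells. Under every policy, $\Delta_0$ has density at most $1$, so $\mathbb P^0(|\Delta_0|\le8H\epsilon)\le16H\epsilon$. The chain rule gives
$$\sum_{Q,\pm}\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P_Q^\pm)\le CH^3\psi(\epsilon)^2\min(N,\ H\epsilon K).$$

Success on both signs forces $\mathrm{TV}(\mathbb P_Q^+,\mathbb P_Q^-)\ge1/2$ for every $Q$. By Pinsker's inequality, the left side is then at least $M/8$. Both bounds follow.

For the exact BTL claim, use the BTL link for the reward $x$ and for every $r_Q^\pm$. A labeled episode contributes at most $(4H\epsilon)^2/8$ to the divergence if it visits $Q$, and zero otherwise. The same argument gives $M\le CH^3\epsilon^2N$. ∎

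**Proof of Theorem 3(b).** Take $r=x$, so that error-free labels add nothing to the observed trajectories. Let $\varphi$ take values in $[0,1]$ and equal $1$ on $[1/4,3/4]^d$. For each state cell $i$ of side $v$, draw an independent uniform action cell $j_i$. Put
$$\epsilon=\tfrac12v^{\nu+d_S/2},\qquad g=\epsilon\sum_i\varphi_{(i,j_i)},\qquad p_1(s'\mid z)=1+g(z)(2x'-1).$$
Let the other transitions and the initial states be uniform. Since $\|g\|\le C$, Assumptions 1 and 2 hold.

Choose $v$ as the largest reciprocal of an integer with $v\le1/2$ and $K\epsilon^2v^d\le1/16$.

Fix $i$ and the bumps in all other state cells. Consider the reference instance with no bump in state cell $i$. Its divergence from the instance with $j_i=j$ is at most $\epsilon^2$ times the expected number of first-step visits to $(i,j)$. The average of this over $j$ is at most $2K\epsilon^2v^d\le1/8$.

By Pinsker's inequality, a rollout from a fresh initial state in cell $i$ selects the action cell $j_i$ with average probability at most $v^{d_A}+1/4\le3/4$. With probability $2^{-d_S}$ the initial state lies in the central part of its cell, where a miss costs $\epsilon/6$. Hence
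$$\mathbb E\,\mathfrak R(K)\ge cK\epsilon\ge c'K^{e_B}.\qquad\blacksquare$$

**Proof of Proposition 4.** (a) Take
$$p_1(s'\mid s,a)=1+\big(a^{(1)}-\tfrac12\big)(6x'^2-6x'+1).$$
The rewards $x^2$ and $2x-x^2$ are both increasing in $x$. The step-1 rewards cancel, so the two produce identical error-free labels. Their regrets per rollout are $(1-a^{(1)})/30$ and $a^{(1)}/30$. The two expected regrets therefore sum to $K/30$.

(b) For $j=0,1,2$, let $S_j=\{2j/5\le x\le(2j+1)/5\}$. Let $\chi_0,\chi_1,\chi_2$ be a smooth partition of unity with $\chi_j=1$ on $S_j$. Take $r=\lambda\chi_1+\chi_2$, with $\lambda\in\{1/3,2/3\}$.

The first transition is uniform on $S_1$ with probability $a^{(1)}$, and uniform on $S_0\cup S_2$ otherwise. Later transitions are uniform on $S_j$ with probability $\chi_j(s)$, so each $S_j$ is absorbing. For any action, the regrets under the two values of $\lambda$ sum to $(H-1)/6$.

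Every margin is either zero for both values of $\lambda$, or has the same sign and size at least $(H-1)/3$ for both. Error-free labels are therefore identical. BTL labels differ by at most $e^{-(H-1)/3}$ in total variation per episode.

In both cases the two interaction laws are within total variation $1/2$. The two expected regrets thus sum to at least $(H-1)K/12$. ∎

## Appendix C

**Computational complexity of RULER.** We count arithmetic operations and kernel evaluations.

The reproducing kernel of $\|\cdot\|_{(\eta)}$ is the Gaussian process posterior covariance after observations on $\Gamma$ with noise variance $|\Gamma|\eta^2$. In this norm, $\mathcal D_\eta$ is a ball centered at the kernel ridge fit to $\hat r$. The set $\mathcal D_0$ is a ball intersected with a halfspace, and Measure works on boxes. All projections are therefore explicit.

Every iterate of Calibrate is a combination of $O(|\Gamma|+HT)$ kernel sections. Each episode evaluates it at $O(H+1/b)$ points. Standardization requires only integrals of piecewise polynomials. Since $|\Gamma|$ and $1/b$ are both $O(T)$, the running time is polynomial in $H$ and $T$.

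This statement concerns RULER only. We make no computational claim for the SOVI phase of Theorem 3.
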